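# A sharp limit on the autoregressive order for counting periodicities in functional time series

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many periodicities of a functional time series can be concealed by autoregressive noise. A fixed number of noise scores are assumed to form a Gaussian autoregression of order at most $H$, whose covariance matrix is well conditioned and has determinant at most $V$ times that of the innovation covariance. Consider $N$ observations containing boundedly many well-separated periodicities of fixed amplitude. If $2H\log V/(\log N)^2$ tends to a non-integer $\Lambda$, then up to $\lfloor\Lambda\rfloor$ of them can be concealed, and no more. The lower bound holds for every estimator. It is attained by a jointly fitted version of the information criterion of Sagawa, Liu and Patilea, with a growing penalty factor. We also ask for an estimator that avoids overcounting uniformly over such autoregressions and is consistent for every fixed noise with nonsingular innovations that satisfies their cumulant condition. One exists if and only if $H=O((\log N)^2)$.

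## 1 Introduction

Deciding whether an observed cycle is a deterministic periodicity or a resonance of the noise is an old problem of time series analysis. For a single series, Quinn (1989) selected the number of sinusoids by an information criterion, and Kavalieris and Hannan (1994) allowed for dependence by fitting an autoregression. Tests for periodicity in functional time series were developed by Hörmann et al. (2018) and Cerovecki et al. (2020).

Sagawa, Liu and Patilea (2026), hereafter SLP, brought the autoregressive criterion to functional time series. Their argument rests on their Lemma 3.3, according to which an omitted periodicity raises the prediction error of an order-$h$ autoregression by an amount of order $1/h$. Their consistency theorem concerns a fixed noise and assumes $h=O(\log N/\log\log N)$, while their algorithm searches up to an order $H=o(N^{1/4})$.

In this paper, we ask how large $H$ can be if the count is to be reliable over the autoregressions being fitted. We show that, for a noise of bounded predictability, the increase in prediction error can be as small as $e^{-c\sqrt h}$, and we find the exact constant $c$. The increase therefore falls below $1/N$ when $h$ is of order $(\log N)^2$. This turns out to be a barrier for every method.

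The closest statistical results are of two kinds. Detection limits for sinusoids in white noise were obtained by Juditsky and Nemirovski (2015) and Cai et al. (2016). Pötscher (2002) showed that uniform inference on spectral densities and persistence fails over sufficiently rich classes of processes. In a related direction, Kreiss et al. (2025) studied the estimation of a spectral peak that sharpens with $N$. To our knowledge, the critical autoregressive order for counting periodicities has not been determined.

We borrow two ideas from spectral theory. Orthogonal polynomials of a Szegő measure are bounded by $e^{o(\sqrt h)}$, and Denisov and Kupin (2013) showed that this scale is sharp. The near-orthogonality of phases at different frequencies was used by Kiselev et al. (1998) to bound the number of embedded eigenvalues. Our resonant coefficients are likewise modelled on Wigner–von Neumann potentials.

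Our contributions are threefold. First, we prove an asymptotically sharp inequality for prediction filters at several separated frequencies, with a constant that does not depend on the dimension. Second, for Gaussian autoregressive noise, we find the exact number of well-separated periodicities that can be concealed. Finally, we show that a version of the criterion is consistent for every fixed noise with nonsingular innovations satisfying the cumulant condition of SLP, provided $H=O((\log N)^2)$. No estimator that is uniformly protected against overcounting has this property for larger $H$.

Section 2 describes the model and the inequality. Section 3 states the lower bounds and the matching results for the criterion, and Section 4 concludes. All proofs are in the Appendix.

## 2 Trigonometric regression models with autoregressive noise

Let $\{X_t\}$ be a zero-mean stationary process in $L^2([0,1])$. As in SLP, we observe

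$$
Y_t=\mu+\sum_{k=1}^{r_0}\{\alpha_k\cos(t\theta_k)+\beta_k\sin(t\theta_k)\}\,\omega+X_t,\qquad t=1,\dots,N, \tag{2.1}
$$

where $\|\omega\|=1$ and the $\theta_k\in(0,\pi)$ are distinct. We assume $r_0\le R$ for a fixed known $R\ge1$.

Fix $p$ known orthonormal functions $\nu_1,\dots,\nu_p$. In all our examples they are the leading eigenfunctions of the noise covariance. Write $\mathbf Y_t,\mathbf X_t,\boldsymbol\omega\in\mathbb R^p$ for the corresponding scores. The amplitudes $\rho_k=|\boldsymbol\omega|(\alpha_k^2+\beta_k^2)^{1/2}$ are assumed positive.

Let $B$ be the backshift operator and $\Xi_0$ the covariance matrix of $\mathbf X_t$. Let $A_j(B)\mathbf X_t$, with $A_j(0)=I$, be the error of the best linear prediction of $\mathbf X_t$ from its $j$ predecessors. Denote its covariance matrix by $\Sigma_j$, and put $\Sigma=\lim_j\Sigma_j$.

**Assumption 2.1.** The matrix $\Sigma$ is nonsingular, and $\sum_k\mathcal C_kz^k/k!$ converges near $0$, where

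$$
\mathcal C_k=\max_{i_1,\dots,i_k\le p}\ \sum_{t_2,\dots,t_k}\bigl|\operatorname{cum}(X_0^{(i_1)},X_{t_2}^{(i_2)},\dots,X_{t_k}^{(i_k)})\bigr|.
$$

The cumulant condition is that of SLP. We add nonsingularity to keep prediction errors away from zero.

**Definition 2.2.** For $V,W>1$, the class $\mathcal A(H,V,W)$ consists of the Gaussian noises for which $\mathbf X_t$ is a stationary autoregression of order at most $H$, with

$$
\det\Xi_0\le V\det\Sigma,\qquad W^{-1}I\le\Xi_0\le WI .
$$

Every member satisfies Assumption 2.1. For $p=1$, the first inequality says that the past explains at most a fraction $1-1/V$ of the variance.

For $v\in\mathbb C^p\setminus\{0\}$, put

$$
q_j(\lambda,v)=|\Sigma_j^{-1/2}A_j(e^{-i\lambda})v|^2,\qquad
\Omega_h(\lambda)=\sup_v\max_{0\le j,l\le h}\log\frac{q_j(\lambda,v)}{q_l(\lambda,v)} .
$$

Thus $q_j$ measures the power left in a periodicity after whitening at order $j$. For scalar processes we take $v=1$. Frequencies are called *$\delta$-separated* if they lie in $[\delta,\pi-\delta]$ and their mutual distances are at least $\delta$.

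**Lemma 2.3.** Suppose $0<\det\Xi_0\le V\det\Sigma_h$. If $\lambda_1,\dots,\lambda_s$ are $\delta$-separated, then

$$
\Bigl\{\sum_{k=1}^s\Omega_h(\lambda_k)^2\Bigr\}^{1/2}\le\sqrt{2h\log V}+C,
$$

where $C$ depends only on $V$, $\delta$ and $s$.

The leading constant is already sharp in one dimension.

**Lemma 2.4.** Fix distinct $\theta_1,\dots,\theta_s\in(0,\pi)$, $V>1$ and $\epsilon\in(0,1)$. There is a constant $C$ with the following property. If $L\ge C$ and $sL^2\le2(1-\epsilon)h\log V$, then some scalar autoregression of order at most $h$, with variance $1$ and innovation variance at least $1/V$, satisfies

$$
\sum_{j=0}^hq_j(\theta_k)\le C,\qquad q_h(\theta_k)\le Ce^{-L},\qquad k=1,\dots,s.
$$

For a scalar noise $x_t$, the increase in prediction error caused by $s$ omitted periodicities of unit amplitude is

$$
g_h=\min_{\deg Q\le h,\ Q(0)=1}\Bigl[E\{Q(B)x_t\}^2+\frac12\sum_{k=1}^s|Q(e^{-i\theta_k})|^2\Bigr]-\Sigma_h ,
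$$

where $Q$ has real coefficients. The two lemmas give the worst-case counterpart of the $1/h$ law in SLP.

**Corollary 2.5.** Fix $V>1$ and distinct $\theta_1,\dots,\theta_s\in(0,\pi)$. As $h\to\infty$, the infimum of $g_h$ over noises with variance $1$ and innovation variance at least $1/V$ is

$$
\exp\bigl\{-(1+o(1))\sqrt{2h\log V/s}\bigr\}.
$$

## 3 Limits to the selection of the number of periodicities

Let $H=H_N\ge1$ and $n=N-H$. Let $\mathcal T_r$ be the set of sequences consisting of a constant and at most $r$ sinusoids, with arbitrary frequencies in $(0,\pi)$. Their coefficients are scalars or $p$-vectors according to context. Let $\mathcal Q_h$ be the set of real $p\times p$ matrix polynomials of degree at most $h$ with $Q(0)=I$ and all coefficient entries bounded by $Ne^H$. Put

$$
\hat\sigma_r^2(h)=\inf_{Q\in\mathcal Q_h,\ \mathbf m\in\mathcal T_r}\frac1n\sum_{t=H+1}^N|Q(B)\mathbf Y_t-\mathbf m_t|^2,
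\qquad
\varphi(r,h)=\log\hat\sigma_r^2(h)+(\kappa r+h)\frac{\log N}N .
$$

Let $(\hat r,\hat h)$ minimize $\varphi$ over $0\le r\le R$ and $0\le h\le H$.

The form of $\varphi$ is that of SLP. Unlike their algorithm, we fit the frequencies and the autoregression jointly, use all $p$ scores, and minimize globally. We also let $\kappa$ grow with $N$.

**Definition 3.1.** An estimator $\tilde r=\tilde r(Y_1,\dots,Y_N)$ is *$H$-valid* if, for all fixed $V$ and $W$, we have $P(\tilde r>r_0)\to0$ uniformly over the models (2.1) with noise in $\mathcal A(H,V,W)$.

In words, a valid estimator does not mistake one of these autoregressions for a periodicity.

### 3.1 The number of periodicities that can be concealed

**Assumption 3.2.** The sequence $\rho=\rho_N>0$ is bounded, and $L=\log(N\rho^2)$ satisfies $L/\log\log N\to\infty$.

This includes every fixed amplitude. Fix $V,W>1$ and $0<\delta\le\pi/(R+1)$. Let $\mathcal M_N$ be the set of models (2.1) with noise in $\mathcal A(H,V,W)$, $\delta$-separated frequencies, and amplitudes at least $\rho$. The governing quantity is

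$$
\Lambda_N=\frac{2H\log V}{\{\log(N\rho^2)\}^2}.
$$

**Theorem 3.3.** Under Assumption 3.2, let $s\in\{1,\dots,R\}$ and suppose $\liminf\Lambda_N>s$. Fix distinct $\theta_1,\dots,\theta_s\in(0,\pi)$. For all large $N$ there is a noise in $\mathcal A(H,V,W)$ such that

$$
P_1(E)\le C\,P_0(E)^{1/2}\quad\text{for every event }E .
$$

Here $P_0$ is the law of the noise alone, $P_1$ is the law after adding periodicities of amplitude $\rho$ at $\theta_1,\dots,\theta_s$, and $C$ does not depend on $N$.

Consequently, every $H$-valid estimator reports no periodicity with $P_1$-probability tending to one. Moreover, no data-dependent set of $s$ consecutive integers contains $r_0$ with probability tending to one uniformly over $\mathcal M_N$.

**Theorem 3.4.** Under Assumption 3.2, let $s\ge0$ be an integer and suppose $\limsup\Lambda_N<s+1$. With $\kappa=(\log N)^5$, the estimator $\hat r$ is $H$-valid and

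$$
\inf_{\mathcal M_N}P(r_0-s\le\hat r\le r_0)\to1 .
$$

Thus, if $\Lambda_N$ tends to a non-integer $\Lambda<R+1$, exactly $\lfloor\Lambda\rfloor$ periodicities can be concealed. The criterion attains this bound without knowing $V$, $W$, $\delta$ or $\rho$. For fixed amplitudes, the critical order for uniformly consistent counting is

$$
H^*=\frac{(\log N)^2}{2\log V},
$$

whatever the amplitude and the dimension $p$.

**Remark 3.5.** The effect is already present at the order $H\asymp\log N/\log\log N$ allowed by SLP. The two theorems then give the critical squared amplitude $N^{-1}\exp\{(1+o(1))\sqrt{2H\log V}\}$. This exceeds the white-noise level $(\log N)/N$ by more than any power of $\log N$.

### 3.2 A fixed noise process

The noise in Theorem 3.3 changes with $N$. The next theorem shows that the barrier remains when consistency is required only for each fixed model, as in SLP.

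**Theorem 3.6.** An $H$-valid estimator that is consistent for every fixed model (2.1) satisfying Assumption 2.1 exists if and only if $H=O((\log N)^2)$. More precisely:

(i) If $H=O((\log N)^2)$, then $\hat r$ with $\kappa=N^{3/4}/\log N$ is such an estimator.

(ii) Suppose $\limsup H/(\log N)^2=\infty$, and let $\theta\in(0,\pi)$. There is a fixed Gaussian noise satisfying Assumption 2.1 such that, in the model

$$
Y_t=\{\alpha\cos(t\theta)+\beta\sin(t\theta)\}\nu_1+X_t,
$$

every $H$-valid estimator satisfies $\liminf_NP(\tilde r\ge1)=0$ for almost every $(\alpha,\beta)\in\mathbb R^2$.

**Remark 3.7.** The spectral density constructed in (ii) vanishes at $\theta$, which the assumptions of SLP permit. If $p=1$ and the spectral density is everywhere positive, the proof of (i) gives validity and consistency for all $H=o(N^{1/4})$; see Appendix D.

## 4 Conclusion

For noise of bounded predictability, $(\log N)^2$ is the order at which an autoregression can conceal periodicities of fixed amplitude. In the Gaussian class considered here, each further $(\log N)^2/(2\log V)$ lags can conceal one more well-separated periodicity, and a jointly fitted information criterion misses no more than that.

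The results are asymptotic, and the penalties were chosen for the proofs. The upper bounds treat the basis as known and $p$ and $R$ as fixed. We have not settled the boundary case where $\Lambda_N$ tends to a positive integer, or the case of merging frequencies.

## Appendix A. Proofs for Section 2

Throughout the Appendix, $c$ and $C$ are positive constants that may change from line to line. The symbol $\int$ denotes the average over $(-\pi,\pi)$, and spectral densities are normalized so that their average is the variance. For a matrix, $\|a\|$ is the Frobenius norm, and $\langle a,U\rangle=\sum_{i,l}a_{il}U_{il}$ is bilinear. For a real row or matrix polynomial $D$, put $\|D\|_X^2=E|D(B)\mathbf X_t|^2$.

### Prediction filters

We use the normalized Whittle–Levinson recursion (Whittle, 1963; Morf et al., 1978). With real partial autocorrelation matrices $a_j$ and $F_0=G_0=\Xi_0^{-1/2}$, it reads

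$$
\begin{aligned}
F_j&=(I-a_ja_j^\top)^{-1/2}(F_{j-1}-za_jG_{j-1}),\\
G_j&=(I-a_j^\top a_j)^{-1/2}(zG_{j-1}-a_j^\top F_{j-1}).
\end{aligned}\tag{A.1}
$$

It has the following standard properties.

- $F_j$ equals $\Sigma_j^{-1/2}A_j$ up to an orthogonal left factor, and $\det\Sigma_j=\det\Sigma_{j-1}\det(I-a_ja_j^\top)$.
- The coordinates of $G_j(B)\mathbf X_t$, $0\le j\le h$, form an orthonormal basis of the span of the coordinates of $\mathbf X_t,\dots,\mathbf X_{t-h}$.
- The autoregression with spectral density $(F_h^*F_h)^{-1}(e^{-i\lambda})$ has the same autocovariances as $\mathbf X_t$ up to lag $h$. Its partial autocorrelations vanish beyond lag $h$.

Assume $\det\Xi_0\le V\det\Sigma_h$. Then $\sum_{j\le h}\|a_j\|^2\le\log V$, the singular values of these $a_j$ are at most $(1-1/V)^{1/2}$, and $\Xi_0/V\le\Sigma_h\le\Xi_0$.

Fix $z=e^{-i\lambda}$ and $v\ne0$. A singular value decomposition of $a_j$ shows that (A.1) preserves $|F_jv|^2-|G_jv|^2$. Hence $|G_jv|^2=|F_jv|^2=q_j$. Expand each row of a polynomial $D$ of degree at most $h$ in the rows of the $G_j$. The Cauchy–Schwarz inequality gives

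$$
|D(z)v|^2\le K_h\|D\|_X^2,\qquad K_h=K_h(\lambda,v)=\sum_{j=0}^hq_j(\lambda,v). \tag{A.2}
$$

For every vector $w$ and all $K,\rho>0$, the triangle inequality gives

$$
K^{-1}|w|^2+\rho^2|A_h(z)v+w|^2\ge\tfrac12\lambda_{\min}(\Sigma_h)\min(K^{-1},\rho^2)\,q_h . \tag{A.3}
$$

Define the unit vectors $e_j=F_{j-1}v/\sqrt{q_{j-1}}$ and $e_j'=zG_{j-1}v/\sqrt{q_{j-1}}$. The matrix $U_j=\bar e_je_j'^\top$ has norm one. By (A.1),

$$
F_jv/\sqrt{q_{j-1}}=e_j-a_je_j'+O(\|a_j\|^2),\qquad G_jv/\sqrt{q_{j-1}}=e_j'+O(\|a_j\|),
$$

and both vectors have length between $c$ and $C$. Therefore

$$
\log\frac{q_j}{q_{j-1}}=-2\langle a_j,\operatorname{Re}U_j\rangle+O(\|a_j\|^2),\qquad U_{j+1}=zU_j+O(\|a_j\|). \tag{A.4}
$$

The constants depend only on a lower bound for $\det(I-a_ja_j^\top)$. In particular,

$$
\sup_\lambda\Omega_h(\lambda)\le C\sum_{j\le h}\|a_j\|\le C\sqrt h . \tag{A.5}
$$

Now let $U_j^k$ correspond to $(\lambda_k,v_k)$, where the $\lambda_k$ are $\delta$-separated. For nonincreasing weights $b_j\ge0$ on an interval of indices $J$, we claim that

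$$
\sum_{j\in J}b_j\langle\operatorname{Re}U_j^k,\operatorname{Re}U_j^l\rangle
=\frac{1_{\{k=l\}}}2\sum_{j\in J}b_j+O\Bigl(\max_Jb_j+\sum_{j\in J}b_j\|a_j\|\Bigr). \tag{A.6}
$$

Indeed, the inner product on the left equals $\frac12\operatorname{Re}\{\langle U_j^k,\bar U_j^l\rangle+\langle U_j^k,U_j^l\rangle\}$, and $\langle U_j^k,\bar U_j^k\rangle=1$. Each of the remaining sequences $\chi_j$ satisfies $|\chi_j|\le1$ and $\chi_{j+1}=\zeta\chi_j+O(\|a_j\|)$. Here $\zeta=e^{-i(\lambda_k\pm\lambda_l)}$ is bounded away from $1$. Thus

$$
(1-\zeta)\chi_j=\chi_j-\chi_{j+1}+O(\|a_j\|),
$$

and summation by parts proves (A.6).

### Proof of Lemma 2.3

For each $k$, choose a vector $v_k$ and an interval $J_k\subset\{1,\dots,h\}$. Consider the $s$ sequences $(1_{\{j\in J_k\}}\operatorname{Re}U_j^k)_{j\le h}$. By (A.6) with unit weights, their Gram matrix has entries $\frac12|J_k|1_{\{k=l\}}+O(\sqrt h)$. Its largest eigenvalue is therefore at most $h/2+C\sqrt h$, and

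$$
\sum_{k=1}^s\Bigl(2\sum_{j\in J_k}\langle a_j,\operatorname{Re}U_j^k\rangle\Bigr)^2\le(2h+C\sqrt h)\log V .
$$

By (A.4), the $k$th bracket is minus the increment of $\log q_j(\lambda_k,v_k)$ over $J_k$, up to $O(1)$. Take square roots, and then the supremum over the $v_k$ and $J_k$. ∎

### Proof of Lemma 2.4

Let $j_0\ge4s$ be a constant, to be fixed below, and suppose $L\ge j_0\log V$. For $1\le j\le h$ put

$$
b_j=\max\Bigl\{\frac Lh,\frac2{j+j_0}\Bigr\},\qquad a_j=b_j\sum_{l=1}^s\operatorname{Re}U_j^l,
$$

where $U_j^l$ is evaluated at $\theta_l$. This is a recursive definition, since $U_j^l$ depends only on $a_1,\dots,a_{j-1}$.

We have $b_j\le2/j_0$, so $|a_j|\le1/2$. Hence the $a_j$, followed by zeros, are the partial autocorrelations of a stationary autoregression with variance $1$. The constants in (A.4) and (A.6) do not depend on $j_0$.

Since $\sum b_j^2\le L^2/h+4/j_0=O(1)$, applying (A.6) with weights $b_j^2$ yields

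$$
-\sum_j\log(1-a_j^2)=\frac s2\sum_jb_j^2+O(j_0^{-1})\le(1-\epsilon)\log V+O(j_0^{-1}).
$$

Fix $j_0$ so that this is at most $\log V$. The innovation variance is then at least $1/V$.

Next, (A.4) and (A.6) with weights $b_j$ give

$$
\log q_l(\theta_k)=-\sum_{j\le l}b_j+O(1),\qquad l\le h .
$$

The two lower bounds on $b_j$ imply $q_l(\theta_k)\le C(l+1)^{-2}$ and $q_h(\theta_k)\le Ce^{-L}$. ∎

### Proof of Corollary 2.5

By Lemma 2.3, some $k$ has $\Omega_h(\theta_k)\le\sqrt{2h\log V/s}+C$. Since $\|Q\|_X^2=\Sigma_h+\|Q-A_h\|_X^2$, inequalities (A.2) and (A.3) give $g_h\ge c\,e^{-\Omega_h(\theta_k)}/(h+1)$.

For the reverse bound, take the noise of Lemma 2.4 with $sL^2=2(1-\epsilon)h\log V$. The choice $Q=A_h$ gives $g_h\le Ce^{-L}$, and $\epsilon$ is arbitrary. ∎

## Appendix B. Proof of Theorem 3.3

Let $x_t$ be the Gaussian autoregression of Lemma 2.4, with $h=H$ and $L=\log(N\rho^2)$. Complete $\nu_1,\dots,\nu_p$ to an orthonormal basis. Take $x_t$ as the first score of $X_t$, and take independent Gaussian white noises as the other scores. Choose their variances to be decreasing, summable and less than $1$, and greater than $1/W$ up to index $p$. Then $X\in\mathcal A(H,V,W)$. The law $P_1$ is obtained by adding $m_t\nu_1$, where $m_t=\rho\sum_k\cos(t\theta_k)$.

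The variables $F_{t-1}(B)x_t$, $1\le t\le N$, are independent standard normal. Hence the squared Mahalanobis norm of $(e^{it\theta_k})_{t\le N}$ is $K_{N-1}(\theta_k)$. Since $q_j=q_H$ for $j\ge H$,

$$
K_{N-1}(\theta_k)\le C(1+Ne^{-L})=C(1+\rho^{-2}).
$$

The Mahalanobis norm $d$ of $m$ therefore satisfies $d^2\le Cs^2(\rho^2+1)=O(1)$. As $E_0(dP_1/dP_0)^2=e^{d^2}$, the stated inequality follows from Cauchy–Schwarz.

For the consequences, apply it to the event $\{\tilde r\ge1\}$, and to the event that the set does not contain $0$. A set of $s$ consecutive integers cannot contain both $0$ and $s$. ∎

## Appendix C. Proof of Theorem 3.4

Norms and inner products of sequences are taken over $H<t\le N$ unless stated otherwise. Write $\mathbf m^0=E\mathbf Y\in\mathcal T_{r_0}$.

### Step 1: a covering bound

For fixed $r$ and $0<\epsilon\le1$, the unit ball of $\mathcal T_r$ has an $\epsilon$-net with at most $(N/\epsilon)^C$ points.

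It suffices to treat scalar sequences. Such a sequence is annihilated by

$$
\Pi(z)=(1-z)\prod_{j=1}^r(1-2c_jz+z^2),\qquad c_j\in[-1,1], \tag{C.1}
$$

where the $c_j$ are the cosines of its frequencies. Its generating function is $P/\Pi$, where $\deg P\le2r$. The coefficients of $P$ are fixed polynomials in the $c_j$ and the first $2r+1$ values of the sequence.

All zeros of $\Pi$ have modulus one. Hence the first $N$ Taylor coefficients of $1/\Pi$, and their derivatives in the $c_j$, are $O(N^{2r+2})$. The unit ball thus lies in an $N^C$-Lipschitz image of $[-1,1]^{3r+1}$, which proves the claim.

### Step 2: validity

In this step we assume only that $H=O(N^{1/4})$ and $\kappa/H^2\to\infty$. Put $A=A_H$ and $\varepsilon_t=A(B)\mathbf X_t$. By (A.5), the coefficients of $A$ are at most $Ce^{C\sqrt H}$, so $A\in\mathcal Q_H$ for large $N$. Every residual sequence has the form

$$
Q(B)\mathbf Y-\mathbf m=\varepsilon+u,\qquad u=D(B)\mathbf X+\mathbf m',
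$$

where $D=Q-A$ and $\mathbf m'=Q(B)\mathbf m^0-\mathbf m\in\mathcal T_{2R}$.

For fixed $D$ and $\mathbf m'$, the sequence $u$ is predictable, because $D(0)=0$. Put

$$
Z(u)=-2\langle\varepsilon,u\rangle-\tfrac12\|u\|^2 .
$$

Since $\Sigma\le WI$, successive conditioning gives $E\exp\{Z(u)/(4W)\}\le1$.

With probability tending to one uniformly, $cN\le\|\varepsilon\|^2\le CN$ and $\sum_{t=1}^N|\mathbf X_t|^2\le N^2$. Work on this event. If $\|u\|\ge4\|\varepsilon\|$, then $Z(u)\le0$. Otherwise $\|\mathbf m'\|\le N^Ce^H$. In that case, round the entries of $D$ to a grid of mesh $N^{-4}$, and approximate $\mathbf m'$ within $N^{-2}$ by Step 1. This changes $Z(u)$ by $o(1)$. The rounded pairs belong to a deterministic set of size at most $\exp(CH^2\log N)$.

A union bound now shows that, with probability tending to one uniformly, all fits satisfy

$$
\|\varepsilon+u\|^2\ge\|\varepsilon\|^2+\tfrac12\|u\|^2-CH^2\log N . \tag{C.2}
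$$

Also $n\hat\sigma_{r_0}^2(H)\le\|\varepsilon\|^2$. The inequality $\varphi(\hat r,\hat h)\le\varphi(r_0,H)$ therefore gives

$$
-CH^2\frac{\log N}N\le\log\frac{n\hat\sigma_{\hat r}^2(\hat h)}{\|\varepsilon\|^2}\le\{\kappa(r_0-\hat r)+H\}\frac{\log N}N . \tag{C.3}
$$

This forces $\hat r\le r_0$ for large $N$, so $\hat r$ is $H$-valid.

Under the hypotheses of the theorem, $H=O((\log N)^2)$ and $\kappa=(\log N)^5$, so this step applies. Moreover, (C.2) and (C.3) show that some fit with at most $\hat r$ frequencies has

$$
\|u\|^2\le C(\log N)^6 . \tag{C.4}
$$

### Step 3: visible frequencies

Choose $\eta\in(0,1/4)$ such that $\Lambda_N\le(s+1)(1-4\eta)^2$ for large $N$. Put $I_k=[\theta_k-\delta/3,\theta_k+\delta/3]$. Call $k$ *visible* if $\Omega_H\le(1-3\eta)L$ throughout $I_k$. By Lemma 2.3, at most $s$ indices are not visible when $N$ is large.

If $\hat r<r_0-s$, the fit in (C.4) therefore has no frequency in some visible $I_k$. Fix a visible $k$. We shall show that, with probability tending to one uniformly, every fit with no frequency in $I_k$ satisfies

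$$
\|u\|^2\ge ce^{2\eta L}. \tag{C.5}
$$

By Assumption 3.2, this contradicts (C.4). A union bound over $k\le R$ then completes the proof.

### Step 4: concentration near a visible frequency

Write $\theta=\theta_k$, and put

$$
\ell=\lceil(\log N)^3\rceil,\qquad h'=H+4R+4\ell,\qquad M=e^{(1-2\eta)L}.
$$

Let $\Psi$ be a real scalar polynomial of degree $4\ell$ with

$$
|\Psi(e^{-i\lambda})|=\{1-(\cos\lambda-\cos\theta)^2/4\}^\ell .
$$

This modulus is at most $1$, equals $1$ at $\theta$, and is at most $e^{-c\ell}$ outside $\pm I_k$.

Consider the real row polynomials $P$ of degree at most $H+4R$. They form a space of dimension $d=O((\log N)^2)$. Give it the Hilbert norm

$$
\|P\|_*^2=\|\Psi P\|_X^2+\gamma|P|_2^2,\qquad \gamma=N^{-4}e^{-2H},
$$

where $|P|_2$ is the Euclidean norm of the coefficients. The scalar process $w_P=(\Psi P)(B)\mathbf X$ has spectral density

$$
\sup_v\frac{|(\Psi P)(e^{-i\lambda})v|^2}{q_H(\lambda,v)} .
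$$

Suppose $\|P\|_*\le1$. On $\pm I_k$, (A.2) bounds this density by $(h'+1)e^{\Omega_H(\lambda)}\le M$. Elsewhere, (A.5) bounds it by $Cd\gamma^{-1}e^{-c\ell+C\sqrt H}\le1$. Thus $w_P$ has variance at most $1$ and spectral density at most $M$.

Let a prime indicate summation over $h'<t\le N$, a range with $n'\ge N/2$ terms. Take an orthonormal basis $P_1,\dots,P_d$ for $\|\cdot\|_*$. By Parseval's identity, every auto- or cross-covariance sequence of the $w_{P_i}$ has squared $\ell^2$ norm at most $M$. The Gaussian fourth-moment formula then gives

$$
\operatorname{Var}\langle w_{P_i},w_{P_j}\rangle'\le2n'M .
$$

For every deterministic sequence $e$ with $\|e\|'=1$, we also have $E(\langle w_{P_i},e\rangle')^2\le M$.

The sinusoids of frequency $\theta$ form a two-dimensional space, and $d^2M/N\le Cd^2e^{-2\eta L}\to0$. By Markov's inequality, with probability tending to one uniformly, all $P$ and all such sinusoids $e$ satisfy

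$$
\bigl|\|w_P\|'^2-n'\|\Psi P\|_X^2\bigr|\le\tfrac14n'\|P\|_*^2,
\qquad
|\langle w_P,e\rangle'|\le\tfrac14\sqrt{n'}\,\|P\|_*\|e\|' .
$$

Consequently,

$$
\|w_P+e\|'^2\ge\tfrac12\bigl(n'\|\Psi P\|_X^2+\|e\|'^2\bigr)-N\gamma|P|_2^2 . \tag{C.6}
$$

### Step 5: proof of (C.5)

Take a fit with no frequency in $I_k$. Let $\Pi$ be a filter of the form (C.1) that annihilates the constant, the fitted frequencies, and the true frequencies other than $\theta$. Its degree is at most $4R$, its coefficients are bounded, and $|\Pi(z)|\ge c$ at $z=e^{-i\theta}$.

Put $v=\boldsymbol\omega/|\boldsymbol\omega|$. For $t>h'$,

$$
(\Psi\Pi)(B)u_t=(\Psi\Pi D)(B)\mathbf X_t+\mathbf e_t,
$$

where $\mathbf e$ is a sinusoid of frequency $\theta$ with $\|\mathbf e\|'^2\ge cN\rho^2|Q(z)v|^2$. The left side has norm at most $C\|u\|$, because $\Psi\Pi$ is bounded on the unit circle.

Every row $P$ of $\Pi D$ has $N\gamma|P|_2^2=O(H/N)$. Apply (C.6) to each row, and then use (A.2) and (A.3). We obtain

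$$
\begin{aligned}
\|u\|^2+1&\ge cN\bigl(\|\Psi\Pi D\|_X^2+\rho^2|Q(z)v|^2\bigr)\\
&\ge cN\bigl(K_{h'}^{-1}|D(z)v|^2+\rho^2|Q(z)v|^2\bigr)\\
&\ge cN\min(K_{h'}^{-1},\rho^2)\,q_H(\theta,v).
\end{aligned}
$$

Visibility gives $q_H/K_{h'}\ge1/M$ and $q_H\ge c/M$. Since $\rho$ is bounded, the last line is at least $cN\rho^2/M=ce^{2\eta L}$. This proves (C.5). ∎

## Appendix D. Proof of Theorem 3.6

### Part (i)

Validity was proved in Step 2 of Appendix C. For consistency, fix the model and put $E_N=\exp\{\sup_\lambda\Omega_H(\lambda)\}$. As $\Sigma$ is nonsingular, $\sum_j\|a_j\|^2<\infty$, and hence $\sum_{j\le h}\|a_j\|=o(\sqrt h)$. By (A.5), $E_N=N^{o(1)}$. From here on we use only the consequence

$$
E_N\{H+(\log N)^2\}=o(N^{1/4}). \tag{D.1}
$$

The order-$H$ autoregressive approximation has spectral density at least $cI/E_N$. Therefore every row polynomial of degree at most $H$ satisfies

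$$
|P|_2^2\le CE_N\|P\|_X^2 . \tag{D.2}
$$

Since $\mathcal C_2$ and $\mathcal C_4$ are finite, each entry of the sample second-moment matrix of $(\mathbf X_t,\dots,\mathbf X_{t-H})$ has variance $O(1/N)$. This matrix is thus within $O_p(H/\sqrt N)$ of its expectation in Frobenius norm.

Let $m$ be a deterministic scalar sequence with $\|m\|\le1$. For $k\ge2$, Hölder's inequality bounds the absolute value of the $k$th cumulant of $\langle B^jX^{(i)},m\rangle$ by $\mathcal C_k\sum_t|m_t|^k\le\mathcal C_k$. These variables therefore have uniformly exponential tails. Step 1 of Appendix C, with $\epsilon=1/N$, gives

$$
\max_{j\le H,\ i\le p}\ \sup_{m\in\mathcal T_{2R},\ \|m\|\le1}|\langle B^jX^{(i)},m\rangle|=O_p(\log N).
$$

Combining these two bounds with (D.2), we obtain, uniformly over all fits,

$$
\frac1n\|Q(B)\mathbf Y-\mathbf m\|^2=(1+\Delta_N)\Bigl\{\operatorname{tr}\Sigma_H+\|Q-A_H\|_X^2+\frac1n\|Q(B)\mathbf m^0-\mathbf m\|^2\Bigr\}.
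$$

Here $\Delta_N=O_p\{E_N(H+\sqrt H\log N)/\sqrt N\}$, which is $o_p(N^{-1/4})$ by (D.1).

As before, $A_H\in\mathcal Q_H$ for large $N$. Hence, for $r\ge r_0$, the infimum of the expression in braces is $\operatorname{tr}\Sigma_H$.

For $r<r_0$, every fit leaves some $\theta_k$ at distance at least $c$ from all fitted frequencies. The filter $\Pi$ of Appendix C, Step 5, shows that the last term in braces is at least $c|Q(e^{-i\theta_k})v|^2$. By (A.2) and (A.3), the expression then exceeds $\operatorname{tr}\Sigma_H$ by at least $c/(HE_N)$. This is of larger order than $N^{-1/4}$ by (D.1).

Finally, $\hat\sigma_r^2(h)$ is nonincreasing in $h$, so

$$
\min_h\varphi(r,h)=\log\hat\sigma_r^2(H)+rN^{-1/4}+O(H\log N/N).
$$

Thus $P(\hat r=r_0)\to1$, which proves (i).

For Remark 3.7, we use the theorem of Baxter (1961): a scalar process with absolutely summable autocovariances and a positive spectral density has $\sum_j|a_j|<\infty$. Then $E_N=O(1)$, and (D.1) holds whenever $H=o(N^{1/4})$.

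### Part (ii)

The idea is to cut a deep notch in the spectrum and leave a very narrow peak at its centre. The prediction filter must nearly annihilate this peak, and it then nearly annihilates a periodicity at the same frequency.

Let $N\to\infty$ along a subsequence on which $H/(\log N)^2\to\infty$. Choose integers $\ell\le\min\{H/5,(\log N)^3\}$ with $\ell/(\log N)^2\to\infty$. Put

$$
\xi=\frac{\cos\lambda-\cos\theta}2,\qquad \tau=\frac{4\log N}\ell,\qquad y=\ell^{-1/8}.
$$

Note that $\tau\sqrt\ell\to0$. With $T_\ell$ the Chebyshev polynomial, define

$$
S=y^2\sum_{j=0}^{\ell-1}(1-\xi^2)^j,\qquad T=T_\ell(1+2\tau^2-2\xi^2),
$$

$$
U=\frac{(\xi^2+N^{-4})T^2}N,\qquad b=\frac1{1+S^2+U}.
$$

In Steps 1 and 2, $f$ is a fixed scalar autoregressive spectral density. Write $\|g\|_{\mathbb A}$ for the sum of the absolute values of the Fourier coefficients of $g$.

**Step 1: multiplication by $b$ changes $f$ little.** We show that

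$$
b|_{\lambda=\theta}\to0,\qquad\int\log(1/b)\to0,\qquad\limsup\|f-fb\|_{\mathbb A}\le C_\theta f(\theta), \tag{D.3}
$$

where $C_\theta$ does not depend on $f$. In this step, primes denote derivatives in $\xi$.

Summing the geometric series gives $\frac12y^2\min(\ell,\xi^{-2})\le S\le y^2\xi^{-2}$. Termwise differentiation gives $|S'|\le2\ell|\xi|S$. Since $S$ decreases and $\xi^2S$ increases with $|\xi|$, we also have $|S'|\le2S/|\xi|$. Together these imply $|S'|\le3S^{3/2}/y$, and so

$$
|2SS'|b^2\le6\psi/y,\qquad\psi=\min(1,y^2/\xi^2).
$$

Next we show that $\sup|U'|b^2\to0$. If $|\xi|\ge\tau$, then $|T|\le1$ and $|T'|\le4\ell^2$. Hence $U\le2/N$ and $|U'|\le C\ell^2/N$.

If $|\xi|\le\tau$, then $1\le T\le N^8$, $|T'|\le4\tau\ell^2T$ and $b\le4\ell^{-3/2}$. Using $Ub\le1$, we get

$$
|U'|b^2\le8\tau\ell^2b+\frac{2|\xi|}{\xi^2+N^{-4}}\,b .
$$

The first term is at most $32\tau\sqrt\ell\to0$. For $|\xi|\ge\tau/2$, the second is at most $16/(\tau\ell^{3/2})\to0$. For $|\xi|\le\tau/2$, we have $T\ge\cosh(\ell\tau)\ge N^4/2$. There $b\le4N^{-3}$, and the second term is at most $4/N$. This proves the claim, and also the first assertion of (D.3).

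The second assertion follows from

$$
\int\log(1/b)\le\int\log(1+y^4/\xi^4)+\int\log(1+U)=O(y+N^{-1}+\tau\log N)\to0 .
$$

For the third, put $g=f(1-b)$. The bounds above give $1-b\le\psi+2/N$ and $|b'|\le6\psi/y+o(1)$. Moreover,

$$
f\le f(\theta)+C_f|\xi|,\qquad\int\psi^2\le C_\theta y,\qquad\int\xi^2\psi^2=O(y^3).
$$

Split the Fourier series of $g$ at $|j|=1/y$ and apply Cauchy–Schwarz to each part. This yields

$$
\|g\|_{\mathbb A}\le C\bigl(y^{-1/2}\|g\|_2+y^{1/2}\|dg/d\lambda\|_2\bigr)\le C_\theta f(\theta)+o(1).
$$

**Step 2: the density $fb$ conceals a periodicity.** The function $1/(fb)$ is a positive cosine polynomial, of degree at most $5\ell$ for large $N$. Hence $fb=\sigma^2/|A|^2$ is the spectral density of an autoregression $x_t$ of order at most $5\ell$, which we take to be Gaussian.

Let $\tilde T$ be a real polynomial of degree $4\ell$ with $|\tilde T(e^{-i\lambda})|=|T|$, and let $T_*$ be the value of $T$ at $\xi=0$. Choose real $u_1,u_2$ so that

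$$
Q(z)=A(z)-(u_1z+u_2z^2)\tilde T(z)
$$

vanishes at $e^{\pm i\theta}$. This is possible with $|u_1|+|u_2|\le C_\theta|A(e^{-i\theta})|/T_*$. Since $A(B)x_t$ is orthogonal to the past,

$$
\frac{E\{Q(B)x_t\}^2}{\sigma^2}-1\le\frac{C_f}{T_*^2\,b|_{\lambda=\theta}}\int T^2b\le C_fN^{-5}\int\frac N{\xi^2+N^{-4}}\le C_fN^{-2}. \tag{D.4}
$$

For a spectral density $g$, let $\bar P_{g,N}$ be the law of $N$ observations of Gaussian noise with density $g$, plus $\alpha\cos(t\theta)+\beta\sin(t\theta)$. Here $\alpha$ and $\beta$ are standard normal, independent of each other and of the noise. The sum is a stationary Gaussian process.

For $g=fb$, let $\tilde\sigma_j^2$ be the prediction variances of this process. They are all at least $\sigma^2$. Since $Q$ annihilates the sinusoid, (D.4) gives $\tilde\sigma_{5\ell}^2\le\sigma^2(1+C_fN^{-2})$.

Let $P^*$ be the law of $N$ observations of the Gaussian autoregression of order $5\ell$ with the same autocovariances up to lag $5\ell$. Factorizing both likelihoods into one-step predictions gives

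$$
\mathrm{KL}(\bar P_{fb,N}\,\|\,P^*)=\frac12\sum_{j=5\ell}^{N-1}\log\frac{\tilde\sigma_{5\ell}^2}{\tilde\sigma_j^2}=O(N^{-1}).
$$

By Pinsker's inequality, $\mathrm{TV}(\bar P_{fb,N},P^*)\to0$.

**Step 3: iteration.** Start from $f_0=1$. Put $f_k=f_{k-1}b_k$, where $b_k$ is the function $b$ at a sample size $N_k>N_{k-1}$, and let $P_k^*$ be the corresponding law from Step 2. Choose $N_k$ so large that

$$
f_k(\theta)\le2^{-k},\qquad\int\log(1/b_k)\le2^{-k},\qquad\|f_k-f_{k-1}\|_{\mathbb A}\le(2C_\theta+1)2^{-k},
$$

$$
\mathrm{TV}(\bar P_{f_k,N_k},P_k^*)\le2^{-k},\qquad
\mathrm{TV}(\bar P_{f_k,N_j},\bar P_{f_{k-1},N_j})\le2^{-k}\quad(j<k).
$$

The first four requirements can be met by Steps 1 and 2. The last can be met because the earlier $N_j$ are fixed and $\int(1-b)\to0$.

The $f_k$ converge in $\|\cdot\|_{\mathbb A}$ to a density $f_\infty\le1$. By monotone convergence, $\int\log f_\infty\ge-1$. The Gaussian process with this density therefore has absolutely summable autocovariances and innovation variance at least $e^{-1}$. Furthermore,

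$$
\mathrm{TV}(\bar P_{f_\infty,N_k},P_k^*)\le2^{1-k}. \tag{D.5}
$$

Take this process as the first score of $X_t$. For $l\ge2$, let the $l$th score be an independent Gaussian white noise of variance $4^{-l}$. Then $X$ satisfies Assumption 2.1.

The autoregression $P_k^*$ has variance at most $2$ and innovation variance at least $e^{-1}$. With the same additional scores, it is a noise in $\mathcal A(H_{N_k},6,4^p)$ containing no periodicity. Every $H$-valid estimator thus has $P_k^*(\tilde r\ge1)\to0$.

By (D.5), the Gaussian average of $P_{\alpha,\beta}(\tilde r\ge1)$ over $(\alpha,\beta)$ tends to zero along $N_k$. Fatou's lemma gives (ii), and the equivalence follows from (i) and (ii). ∎
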